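\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,tabularx}
\begin{document}

\title{An Impossibility Theorem for Recursive Win--Win Contracts in Multi-Phase Supply Chains under Carbon Sink Trading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An Impossibility Theorem for Recursive Win--Win Contracts}
\institute{}
\maketitle

\begin{abstract}
Carbon sink trading gives farmers and retailers a reason to cooperate, but no firm wants a contract that pays less than the decentralized equilibrium. Differential game studies check this win--win property one contract and one model at a time. This work asks whether any contract has it in general. We consider $n\ge2$ members who can all reduce emissions, with linear dynamics and quadratic effort costs. The family of games is arbitrary, provided that it contains the constant-revenue games and is closed under adding a preliminary certification phase, a particular scalar linear-quadratic game with a sink payment. A contract is \emph{recursive} if the future affects it only through the members' continuation profits under the contract, as in feedback Stackelberg cost sharing. We prove that a self-financing recursive contract that never harms a member on such a family yields exactly the decentralized profits in every game. No regularity of the contract is assumed. For contracts that leave constant-revenue games alone, the conclusion persists if members tolerate losing any fraction below $1/n$ of the centralized cost of the phase, whereas the fraction $1/n$ permits full efficiency. More generally, a win--win contract must use information that determines the future decentralized profits exactly. We also treat fixed renewal dates, with quadratic profits on the whole real line and arbitrary cost coefficients. There only state-independent gains are possible, and the model of Meng, Cheng, Pu and Li can be fully coordinated if and only if the carbon sink price is zero.
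\end{abstract}

\section{Introduction}

Farmland can store carbon, and carbon sink markets pay farmers for storing it. Retailers gain from the same effort because consumers value low-carbon products. The reduction level of an agricultural supply chain is therefore a common asset whose costs are borne individually. Independent members invest too little in it, and contracts are the usual remedy.

Meng et al.\ \cite{meng} compare three differential game models of this situation: decentralized decisions, a Stackelberg game in which the retailer pays part of the farmer's cost, and centralized decisions. In their simulations cost sharing benefits both members, and centralization gives the largest long-run total. Behind this comparison lies a general question. Is there a way to cooperate under which no member ever regrets the existence of the contract?

The difficulty is that future cooperation changes present incentives. A farmer who expects support after the reduction level has fallen has less reason to prevent the fall, and the task may pass to the retailer. One might hope to correct this with a better subsidy formula, with cost sharing in both directions, or with efficient bargaining. When such contracts are solved by Hamilton--Jacobi--Bellman (HJB) equations, they share one property: the future enters only through the profits that the members will earn \emph{under the contract}. We call such a cooperation mode \emph{recursive}. We call it \emph{safe} if every member always earns at least its decentralized profit, which we call its \emph{baseline}.

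This paper shows that no such correction exists. We keep the dynamics and effort costs of \cite{meng}, allow $n\ge2$ members who can all exert effort, and let games be preceded by certification phases with a carbon sink payment. On any family that is closed under this operation and contains the constant-revenue games, the following hold.
\begin{itemize}
\item The decentralized mode is the only self-financing mode that is recursive and safe. More generally, whatever information a safe mode uses about a future game must determine that game's baseline exactly (Theorem~\ref{main}).
\item Among modes that leave constant-revenue games alone, the conclusion survives if each member tolerates any fixed multiple of its decentralized cost plus a fraction $\varepsilon<1/n$ of the centralized cost. The constant $1/n$ is sharp (Proposition~\ref{sharp}). If cost coefficients can differ between phases, every other recursive mode of this kind causes arbitrarily large monetary losses.
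\end{itemize}
A companion result treats fixed renewal dates, for quadratic profits on the whole real line (Theorem~\ref{term}). It separates the model of \cite{meng} with sink trading from the same model without it.

The proof uses a war of attrition. Far from the end of a certification phase, the member with the largest weighted stake bears almost the whole cost. We show that any difference between two future baselines, however small, can be made to change who that member is. A contract that cannot tell the two futures apart must then let every member ride free, which is impossible.

\subsection{Related work}

Dynamic cost sharing was developed in the study of cooperative advertising. J{\o}rgensen et al.\ \cite{jtz} found that it benefits both channel members in their goodwill models, and He et al.\ \cite{hps} derived feedback Stackelberg subsidies in a stochastic model; see \cite{survey} for a survey. Karray et al.\ \cite{karray} showed that members of competing channels need not benefit. These results concern specified contracts in specified models.

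In cooperative differential games, Haurie \cite{haurie} observed that an initial bargain can cease to be individually rational later. Time-consistent side payments repair this, as in Petrosjan and Zaccour \cite{pz}, by referring to noncooperative play over the entire remaining horizon. Another line of work defines cooperation recursively, so that today's disagreement point anticipates tomorrow's agreement. Examples are Germain et al.\ \cite{germain}, Sorger \cite{sorger}, and Bellman equations with side payments for stochastic games \cite{coco,chen}. Our theorem shows that the baseline used in the first approach cannot be dispensed with.

The closest economic results are those of Harstad \cite{harstad} and Beccherle and Tirole \cite{bt}. They show that anticipated negotiations distort earlier choices, and Harstad shows that short-term agreements can be worse than none. The insight that future cooperation can do harm is taken from this literature, which studies particular bargaining procedures. To our knowledge, neither an impossibility theorem for all recursive contracts nor the threshold $1/n$ has been proved before.

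Our method also has precedents. Zinkevich et al.\ \cite{zgl} used games with identical value data to show that such data cannot determine equilibrium policies in Markov games. Bliss and Nalebuff \cite{bn} modeled public good supply as a war of attrition. Weeren et al.\ \cite{wse} showed that long-horizon feedback equilibria of linear-quadratic games can depend on terminal costs. Our reduction of the equilibrium conditions to one scalar equation follows Ba\c{s}ar and Zhu \cite{bz}.

\subsection{Organization}

Section 2 states the problem and the assumptions. Section 3 solves the decentralized and centralized models and presents the theorems. Section 4 gives two numerical illustrations, and Section 5 concludes. The proofs are in the appendices.

\section{Problem Description and Assumptions}

\subsection{Description of the problem}

A supply chain has $n\ge2$ members. Member 1 is a farmer who sells carbon sinks. The others may be retailers, processors or further suppliers. Market conditions can change: the chain may hold a low-carbon certificate while its reduction level exceeds a threshold, and face a different market once the certificate is lost. The members want a rule for cooperation that can be applied under all of these conditions and that harms none of them.

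\subsection{Problem assumptions}

\noindent{\bf Assumption 1.} The reduction level $H$ and the efforts $E_i\in\mathbb R$ satisfy
\begin{equation}\label{dyn}
\dot H=\sum_{i=1}^n\mu_iE_i-\delta H .
\end{equation}
Member $i$ pays $\frac12\lambda_iE_i^2$ per unit of time and discounts at rate $\rho$. All of $\mu_i,\lambda_i,\delta,\rho$ are positive. We write $\alpha_i=\mu_i^2/\lambda_i$ and $A=\sum_i\alpha_i$.

In \cite{meng}, $n=2$, supply is $\bar QH$ with $\bar Q>0$, and demand is $\bar DH$. The retailer's revenue is $p_r\bar DH$. The farmer's is $(p_f+p_c)\bar QH+p_c\omega\bar QHE_1$, where $p_c\ge0$ is the sink price and $\omega>0$.

\medskip\noindent{\bf Assumption 2.} A \emph{game} $\Gamma$ specifies revenues and an initial state. It has a \emph{baseline} $V^{GD}(\Gamma)\in\mathbb R^n$, the profit vector of a chosen feedback Nash equilibrium, and a finite centralized profit $V^{GC}(\Gamma)\ge\sum_iV_i^{GD}(\Gamma)$. Nothing else about its revenues will be used. For $W\in\mathbb R^n$, the \emph{constant-revenue game} $[W]$ pays member $i$ at the rate $\rho W_i$ whatever happens. Its baseline is $W$ and its centralized profit is $\sum_iW_i$.

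\medskip\noindent{\bf Assumption 3.} Put $\eta=1/(4n)$ and $g=\rho(1+\eta)/2$. A \emph{certification phase} $P$ specifies cost coefficients $\lambda_i$, constant revenue rates $r_i$, an interval $[h,h+\ell]$ with $\delta h\ge g\ell>0$, and an initial level in its interior. Efforts must keep $H\le h+\ell$. The farmer also receives the sink payment
\begin{equation}\label{sink}
c(H)\Big(E_1-\frac{c(H)}{2\lambda_1}\Big),\qquad
c(H)=\frac{\lambda_1}{\mu_1}\big[\delta H-g(h+\ell-H)\big].
\end{equation}
As in \cite{meng}, the payment per unit of effort is nonnegative, affine and increasing in $H$. Here it applies to effort in excess of a reference level. When $H$ first reaches $h$, the phase ends permanently and a game $\Gamma$ starts from its own initial state. We denote the whole game by $P\Gamma$.

The \emph{stakes} of the members and of the chain in the certificate are
\[
S_i=\frac{r_i}{\rho}-V_i^{GD}(\Gamma),\qquad S^C=\sum_i\frac{r_i}{\rho}-V^{GC}(\Gamma).
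\]
We form $P\Gamma$ only when $P$ is \emph{admissible} for $\Gamma$, meaning that
\begin{equation}\label{adm}
S_i\ge0\ \text{ for all } i,\qquad S^C\ge0,\qquad 2\sum_i\alpha_iS_i\le\rho\eta\ell^2 .
\end{equation}
A feedback Nash equilibrium of the phase is \emph{regular} if its value functions are $C^1$ on $[h,h+\ell)$, solve the HJB equations, and equal $V^{GD}(\Gamma)$ at $h$. Proposition~\ref{dec} shows that there is exactly one. It defines the baseline of $P\Gamma$.

\medskip\noindent{\bf Assumption 4.} The family $\mathcal D$ of games contains all constant-revenue games. It is closed under adding admissible phases with one fixed vector of cost coefficients. We call $\mathcal D$ \emph{rich} if it is closed under adding admissible phases with arbitrary cost coefficients.

\medskip\noindent{\bf Assumption 5.} A \emph{cooperation mode} is any map $V:\mathcal D\to\mathbb R^n$ such that
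\begin{equation}\label{mode}
\sum_iV_i(\Gamma)\le V^{GC}(\Gamma),\qquad V([W])=W .
\end{equation}
The first condition excludes outside funding. The second says that nothing happens when there is nothing to coordinate. A self-financing rule that violates it already harms a member.

\begin{definition}
A mode is \emph{safe} if $V_i(\Gamma)\ge V_i^{GD}(\Gamma)$ for all $i$ and $\Gamma$. It is \emph{recursive} if $V(\Gamma)=V(\Gamma')$ implies $V(P\Gamma)=V(P\Gamma')$ whenever both games belong to $\mathcal D$.
\end{definition}

Suppose that contract terms at each state are determined by the current data and the members' value functions. The continuation game then enters the HJB equations of a phase only as a boundary value, so the resulting mode is recursive. (If the equations have several solutions, the selection must use the same information.) This covers feedback Stackelberg cost sharing, mutual cost sharing and instantaneous bargaining. It also covers binding agreements for a whole phase, negotiated in anticipation of later agreements.

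To allow other information, let $\sigma$ be any map from $\mathcal D$ to any set. A mode is \emph{based on} $\sigma$ if, whenever $\sigma(\Gamma)=\sigma(\Gamma')$, placing the same nonempty sequence of phases before $\Gamma$ and $\Gamma'$ gives equal profit vectors. By induction, a recursive mode is based on $\sigma=V$.

We also use two weaker forms of safety. A mode has \emph{bounded losses} if $V_i\ge V_i^{GD}-M$ on $\mathcal D$ for all $i$ and some constant $M$. For a game $P\Gamma$, define the \emph{burdens}
\[
L_i=\frac{r_i}{\rho}-V_i,\qquad L_i^{GD}=\frac{r_i}{\rho}-V_i^{GD},\qquad L^{GC}=\sum_i\frac{r_i}{\rho}-V^{GC}.
\]
They measure the total cost relative to keeping the certificate forever at no expense. For $C,\varepsilon\ge0$, a mode is \emph{$(C,\varepsilon)$-safe} if
\begin{equation}\label{approx}
L_i\le C\,L_i^{GD}+\varepsilon L^{GC}
\end{equation}
for all $i$ and all games $P\Gamma\in\mathcal D$. Safe modes are $(1,0)$-safe. Table~\ref{not} collects the notation.

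\begin{table}[ht]
\caption{Major notations}\label{not}
\begin{tabularx}{\textwidth}{lX}
\toprule
Notations & Explanation\\ \midrule
$H,\ E_i$ & Reduction level and effort of member $i$.\\
$\alpha_i,\ A$ & Efficiency $\mu_i^2/\lambda_i$ of member $i$, and the sum of the efficiencies.\\
$P\Gamma,\ [W]$ & Phase $P$ followed by game $\Gamma$; constant-revenue game.\\
$X$ & Distance $h+\ell-H$ from the top of the certified range.\\
$V^{GD},\ V^{GC},\ V\quad$ & Decentralized, centralized and contract profits.\\
$L^{GD},\ L^{GC},\ L$ & The corresponding burdens.\\
$S_i,\ S^C$ & Stakes of member $i$ and of the chain.\\
\bottomrule
\end{tabularx}
\end{table}

\section{Analysis for Differential Game Equilibrium}

In a certification phase, put
\[
X=h+\ell-H,\qquad u_1=\mu_1\big(E_1-c(H)/\lambda_1\big),\qquad u_i=\mu_iE_i\quad(i\ge2).
\]
By \eqref{dyn} and \eqref{sink}, each member earns at the rate $r_i-u_i^2/(2\alpha_i)$, and
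\begin{equation}\label{X}
\dot X=gX-\sum_iu_i .
\end{equation}
The sink payment has thus become a drift. The phase ends at the time $t^*\le\infty$ when $X$ reaches $\ell$. We regard burdens as functions of the initial distance $X$.

\subsection{Decentralized decision-making model}

Given the feedback strategies of the others, member $i$ minimizes
\begin{equation}\label{cost}
\int_0^{t^*}e^{-\rho t}\frac{u_i^2}{2\alpha_i}\,dt+e^{-\rho t^*}S_i .
\end{equation}

\begin{proposition}\label{dec}
An admissible phase has exactly one regular feedback Nash equilibrium. Its efforts are nonnegative, and
\[
L_i^{GD}(X)=\frac{\rho X^2}{2\alpha_i}\,z_i\Big(\ln\frac{\ell}{X}\Big),\qquad
\dot z=2\big(z-k(z)\big),\qquad z_i(0)=\frac{2\alpha_iS_i}{\rho\ell^2}.
\]
Here $k$ is a smooth map on $\{z\ge0:\sum_iz_i\le\eta\}$ that depends only on $n$. If $\alpha_jS_j>\alpha_iS_i$ for all $i\ne j$, then as $X\to0$,
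\[
\frac{L_j^{GD}(X)}{X^2}\to\frac{\rho\eta}{2\alpha_j},\qquad \frac{L_i^{GD}(X)}{X^2}\to0\quad(i\ne j).
\]
\end{proposition}

The limits depend on who has the largest weighted stake, but not on the size of the lead.

\subsection{Centralized decision-making model}

The least cost of a total effort $U=\sum_iu_i$ is $U^2/(2A)$. Hence
\begin{equation}\label{cen}
L^{GC}(X)=\inf_U\Big\{\int_0^{t^*}e^{-\rho t}\frac{U^2}{2A}\,dt+e^{-\rho t^*}S^C\Big\},
\end{equation}
which is nonnegative and nondecreasing in $S^C$.

\begin{proposition}\label{central}
If $0<2AS^C\le\rho\eta\ell^2$, then $L^{GC}(X)/X^2\to\rho\eta/(2A)$ as $X\to0$.
\end{proposition}

\subsection{General contract model}

The next proposition turns any difference between two baselines into claims that cannot all be met.

\begin{proposition}\label{sep}
Let $V^{GD}(\Gamma)\ne V^{GD}(\Gamma')$.
\begin{enumerate}
\item[(a)] Fix any cost coefficients and any $\gamma>0$. One can place the same one or two admissible phases, with these coefficients, before $\Gamma$ and $\Gamma'$ so that the resulting games $G,G'$ satisfy $L^{GC}(G)>0$ and
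\begin{gather*}
\sum_i\min\{L_i^{GD}(G),L_i^{GD}(G')\}\le\gamma L^{GC}(G),\\
L^{GC}(G')\le(1+\gamma)L^{GC}(G).
\end{gather*}
\item[(b)] For every $M$, two common admissible phases with suitably chosen cost coefficients give
\[
\sum_i\max\{V_i^{GD}(G),V_i^{GD}(G')\}>V^{GC}(G)+M .
\]
\end{enumerate}
\end{proposition}

\begin{theorem}\label{main}
Under Assumptions 1--5, let $V$ be a mode satisfying one of the following:
\begin{enumerate}
\item[(a)] $V$ is $(C,\varepsilon)$-safe for some $C<\infty$ and $\varepsilon<1/n$;
\item[(b)] $\mathcal D$ is rich and $V$ has bounded losses.
\end{enumerate}
If $V$ is based on $\sigma$, then $\sigma(\Gamma)=\sigma(\Gamma')$ implies $V^{GD}(\Gamma)=V^{GD}(\Gamma')$. If $V$ is recursive, then
\[
V(\Gamma)=V^{GD}(\Gamma)\qquad\text{for every }\Gamma\in\mathcal D .
\]
In particular, the decentralized mode is the only safe recursive mode.
\end{theorem}

A recursive contract may well benefit everyone in a particular game, such as that of \cite{meng}. The theorem says that this very benefit forces a loss in another game of the family. Nor does an approximate baseline suffice: a mode is unsafe as soon as its information identifies two games with different baselines.

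Neither the constant nor the informational requirement can be improved.

\begin{proposition}\label{sharp}
Under Assumptions 1--5, each of the following exists and attains $V^{GC}$ in every game:
\begin{enumerate}
\item[(a)] a safe mode based on $\sigma=(V^{GD},V^{GC})$;
\item[(b)] a recursive mode that is $(C,1/n)$-safe for every $C\ge0$.
\end{enumerate}
\end{proposition}

Part (a) is the familiar equal division of the surplus. Part (b) shows an abrupt transition. Below the tolerance $1/n$ a recursive contract can achieve nothing, and at $1/n$ it can achieve the centralized optimum.

\subsection{Fixed-term contract model}

Contracts are often renewed on fixed dates. For this case we replace Assumptions 2--5 by the following setting, which does not use the payment \eqref{sink}. The level $H$ ranges over $\mathbb R$, a negative level being a carbon deficit, and profits are functions of the initial level.

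A game is \emph{quadratic} if all $V_i^{GD}$ and $V^{GC}$ are polynomials of degree at most two. For a vector $W$ of such polynomials, the \emph{settlement} $[W]$ pays $W_i(H)$ at once and ends. Fix any duration $T>0$. A \emph{term} $P$ runs \eqref{dyn} for time $T$ with its own cost coefficients. Its only revenues are strictly concave quadratic payments $B_i(H(T))$. A quadratic game $\Gamma$ then starts from $H(T)$. The term is admissible if each $B_i+V_i^{GD}(\Gamma)$, and also $\sum_iB_i+V^{GC}(\Gamma)$, is strictly concave. The baseline of $P\Gamma$ is given by the Nash equilibrium in affine feedbacks, and $P\Gamma$ is again quadratic.

Consider a family of quadratic games that contains all settlements and is closed under all admissible terms. A mode now assigns to each game a vector of functions satisfying \eqref{mode} at every $H$. Recursivity refers to equality of functions. Safety and bounded losses are required uniformly over $H\in\mathbb R$.

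\begin{theorem}\label{term}
On such a family, let $V$ be a recursive mode with bounded losses. In every game where the $V_i$ are polynomials of degree at most two, each gain $V_i-V_i^{GD}$ is independent of $H$.
\end{theorem}

For the model of \cite{meng}, take as baseline the equilibrium considered there: the retailer's profit is affine, and the farmer's is quadratic with the smaller Riccati root.

\begin{corollary}\label{cor}
Suppose that this baseline exists and that the centralized profit is quadratic. Consider the family generated by this model, the settlements and the admissible terms. There is a safe recursive mode whose profits in this model are quadratic and sum to $V^{GC}$ if and only if $p_c=0$.
\end{corollary}

\section{Numerical simulation and analysis}

This section is illustrative and is not used in the proofs. The parameters of \cite{meng} give $\alpha_1=0.0045$, $\alpha_2=0.00125$, $\mu_1=1.5$, $\rho=0.7$, $\delta=1$, $\omega=0.4$, $p_f=5$, $p_r=10$, $\bar Q=300$ and $\bar D=160$. Put $\kappa=p_c\omega\bar Q/\mu_1$, $q=\kappa H+V_1'$ and $p=V_2'$. At the subsidy ratio $x$ the farmer chooses $\mu_1E_1=\alpha_1q/(1-x)$, and the retailer's first-order condition gives $x=(2p-q)/(2p+q)$. The Stackelberg equations are then
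\begin{align*}
\rho V_1&=(p_f+p_c)\bar QH+\tfrac{\alpha_1}{2}q\big(p+\tfrac q2\big)+(\alpha_2p-\delta H)V_1',\\
\rho V_2&=p_r\bar DH+\tfrac{\alpha_1}{2}\big(p+\tfrac q2\big)^2+\tfrac{\alpha_2}{2}p^2-\delta Hp .
\end{align*}
We solve these and the decentralized equations directly, without using the closed forms printed in \cite{meng}.

\subsection{Impact of the initial level on the retailer's profit}

For $p_c=0.5$, the quadratic solutions give the retailer approximately
\[
V_2^{GD}=8508.5+1062.37H,\qquad V_2=8939.0+1031.55H+0.3859H^2 .
\]
The subsidy ratio is positive for $0\le H\le24.3$. As Table~\ref{num} shows, both members gain at low levels, but the retailer loses for $18.1\le H\le24.3$. The subsidy shrinks as $H$ rises, which weakens the farmer's own interest in raising $H$.

\begin{table}[ht]
\centering
\caption{Gains from Stackelberg cost sharing when $p_c=0.5$}\label{num}
\setlength{\tabcolsep}{9pt}
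\begin{tabular}{lrrrr}
\toprule
Initial level $H$ & 0 & 10 & 20 & 24\\ \midrule
Subsidy ratio & 0.309 & 0.160 & 0.043 & 0.003\\
Farmer's gain & 1570 & 1406 & 1082 & 907\\
Retailer's gain & 430 & 161 & $-31$ & $-87$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Impact of a preceding certification phase}

For $p_c=0$ the subsidy ratio is $17/47$. At every initial level the farmer gains about $1418$ and the retailer about $804$. Let $\Gamma$ be this game started at $H=25$. Precede it by a phase with $h=25$, $\ell=24$ and the same cost coefficients. Choose $r_1,r_2$ so that the stakes measured against the Stackelberg profits in $\Gamma$ are $(0,2000)$. Against the baseline they are about $(1418,2804)$, and $S^C\approx679$.

The weighted stakes are thus $(6.38,3.50)$ without the contract and $(0,2.5)$ with it. In the second case, the solution of Proposition~\ref{dec} has $p\le\rho\eta\ell/\alpha_2=1680$, while the farmer's marginal return is $q=c(H)/\mu_1>3455$. Since $2p<q$, the best nonnegative subsidy is zero, so this solution also solves the Stackelberg equations of the phase. As $X\to0$,
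\[
\frac{(L_1^{GD},L_2^{GD})}{L^{GC}}\to\Big(\frac{23}{18},\,0\Big),\qquad
\frac{(L_1,L_2)}{L^{GC}}\to\Big(0,\,\frac{23}{5}\Big).
\]
A later contract that benefits both members has moved the whole task to the less efficient one. The total burden is multiplied by $3.6$ in the limit, although all burdens here are small in money, being of order $X^2$.

\section{Conclusion}

We asked whether a cooperation mode can reliably benefit every member of a low-carbon supply chain. The findings are as follows.
\begin{itemize}
\item On families containing the constant-revenue games and closed under certification phases, no recursive mode other than the decentralized one is safe. A tolerance of $1/n$ of the centralized burden is exactly what is needed to escape this conclusion.
\item On these families, a safe agreement must use information that determines what each member would have earned without cooperation. Together with the centralized profit, this information is also sufficient.
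\item With fixed renewal dates and quadratic profits on the real line, only state-independent gains are safe. Sink trading makes the surplus in \cite{meng} depend on the state.
\end{itemize}

These are worst-case results. Theorem~\ref{main} uses a permanent change of regime and a specially chosen sink schedule, and Theorem~\ref{term} uses unbounded initial levels. We have not determined which contracts are safe when the market never changes and all revenues increase with $H$. That question, and the effect of noise, remain open here.

\appendix

\section*{Appendix A: Proof of Proposition~\ref{dec}}

We give the proof for any $n\ge1$ and $0<\eta\le1/(4n)$, since Appendix B needs the one-player case. The HJB equations for \eqref{X} and \eqref{cost} are
\begin{equation}\label{hjb}
\rho L_i=\min_u\Big\{\frac{u^2}{2\alpha_i}+\frac{dL_i}{dX}\Big(gX-u-\sum_{j\ne i}u_j\Big)\Big\},\qquad L_i(\ell)=S_i ,
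\end{equation}
with minimizers $u_i=\alpha_i\,dL_i/dX$. Substitute
\[
\tau=\ln(\ell/X),\qquad \alpha_iL_i=\tfrac12\rho X^2z_i(\tau),\qquad u_i=\rho Xk_i(\tau),
\]
and write $Z=\sum_iz_i$ and $K=\sum_ik_i$. With dots denoting $d/d\tau$, the system becomes
\begin{gather}
z_i=k_i(m+k_i),\qquad m=1+\eta-2K,\label{alg}\\
\dot z_i=2(z_i-k_i).\label{ode}
\end{gather}
By \eqref{adm}, $z(0)\ge0$ and $Z(0)\le\eta$.

\medskip\noindent\emph{Step 1: the algebraic system.} Let $\bar Z=(1+\eta)^2/(4n)$, so that $\eta<\bar Z<(1+\eta)/2$. Suppose that $z\ge0$ and $Z<\bar Z$. Then
\begin{equation}\label{small}
2\sum_i\sqrt{z_i}\le2\sqrt{nZ}<1+\eta .
\end{equation}
Equation \eqref{alg} gives $2k_i=\pm\sqrt{m^2+4z_i}-m$. Consider a solution with $m\ge0$. Then $k_i\le\sqrt{z_i}$ for every $i$. If $m=0$, or if some $k_i$ has the minus sign and hence $m+2k_i\le0$, then $1+\eta=m+2K\le2\sum_i\sqrt{z_i}$. This contradicts \eqref{small}. So $m>0$, all signs are plus, and
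\[
F(m):=\sum_i\sqrt{m^2+4z_i}-(n-1)m=1+\eta .
\]
The function $F$ is convex, $F(0)<1+\eta$, and $F(m)\ge m$. The equation therefore has exactly one positive root, and $F'>0$ there. By the implicit function theorem it defines smooth maps $m(z)>0$ and $k(z)\ge0$, with $k(0)=0$.

If all coordinates of $z$ increase strictly, then $F$ increases and its root decreases. Hence
\begin{equation}\label{mono}
z_i<z_i'\ \text{ for all } i\quad\Longrightarrow\quad k_i(z)<k_i(z')\ \text{ for all } i .
\end{equation}
Summing \eqref{alg} at $k=k(z)$ gives $Z\le K(1+\eta-K)=\eta-(\eta-K)(1-K)$. This is below $\eta$ if $K<\eta$, and at most $K$ if $K\ge\eta$. Thus $Z\ge\eta$ implies $Z\le K$. A solution of \eqref{alg} with $m<0$ has $K>(1+\eta)/2>Z$. In all cases,
\begin{equation}\label{inv}
\eta\le Z<\bar Z\quad\Longrightarrow\quad\dot Z=2(Z-K)\le0 .
\end{equation}

\noindent\emph{Step 2: uniqueness.} In a regular equilibrium $z\ge0$, because \eqref{cost} is nonnegative. By \eqref{inv}, $Z\le\eta$ for all $\tau\ge0$. By Step 1, the continuous function $m$ never vanishes. If it were negative throughout, then $\dot Z\le2\eta-(1+\eta)=\eta-1$, and $Z$ would become negative. So $m>0$, and $z$ solves the smooth equation $\dot z=2(z-k(z))$. Its initial value determines it.

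\medskip\noindent\emph{Step 3: existence.} This equation can be written as
\begin{equation}\label{log}
\dot z_i=2z_i\Big(1-\frac1{m+k_i}\Big).
\end{equation}
Positive coordinates stay positive and zero coordinates stay zero. With \eqref{inv}, the solution stays in the compact set $\{z\ge0:Z\le\eta\}$ and exists for all $\tau\ge0$. The feedbacks $u_i=\rho Xk_i$ have bounded derivatives in $X$. They extend to Lipschitz functions on $[0,\ell]$ that vanish at $0$, and the $L_i$ extend to bounded $C^1$ solutions of \eqref{hjb}.

Fix the feedbacks of all members but $i$. Along any control $u$ of member $i$, \eqref{hjb} gives
\[
\frac{d}{dt}\big[e^{-\rho t}L_i(X(t))\big]\ge-e^{-\rho t}\frac{u^2}{2\alpha_i},
\]
with equality for $u=u_i(X)$. Since $L_i$ is bounded, integration up to $t^*$ shows that \eqref{cost} is at least $L_i$, with equality for the proposed feedback. The profile is feasible because $dX/dt=\rho mX/2>0$, so it is an equilibrium. Efforts are nonnegative because $u_i\ge0$ and $c\ge0$.

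\medskip\noindent\emph{Step 4: the limit.} Suppose that $z_j(0)$ is positive and exceeds all other coordinates. By \eqref{alg} and \eqref{ode}, $\dot Z=2\sum_ik_i(\eta-2K+k_i)$. This is positive when $0<K<\eta/2$, and hence for all small $z\ne0$. So $Z$ is bounded away from zero.

Let $i\ne j$ and $z_i>0$. From \eqref{log} and $z_j-z_i=(k_j-k_i)(m+k_i+k_j)$,
\[
\frac{d}{d\tau}\ln\frac{z_i}{z_j}=-\frac{2(z_j-z_i)}{(m+k_i)(m+k_j)(m+k_i+k_j)} .
\]
Each factor in the denominator lies in $(0,2]$. The ratios $z_i/z_j$ therefore stay at or below their initial values, which are less than one. It follows that $z_j\ge Z/n$ is bounded away from zero, and that the right side is at most a negative constant. Hence $z_i\to0$.

At a point whose only nonzero coordinate is $z_j$, we have $z_j=k_j(1+\eta-k_j)$ with $k_j<(1+\eta)/2$. There $0<z_j<\eta$ implies $0<k_j<\eta$, and so $\dot z_j=2k_j(\eta-k_j)>0$. By continuity, $\dot z_j$ is at least a positive constant when $z_j$ lies in a given compact subinterval of $(0,\eta)$ and the other coordinates are small enough. Since $z_j\le\eta$ and $z_j$ is bounded away from zero, $z_j\to\eta$. \qed

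\section*{Appendix B: Proof of Proposition~\ref{central}}

Problem \eqref{cen} is the one-player case of Appendix A, with efficiency $A$, stake $S^C$ and the same $\eta$. By hypothesis $0<z(0)\le\eta$. Step 3 identifies its value, and Step 4 gives $z\to\eta$. \qed

\section*{Appendix C: Proof of Proposition~\ref{sep}}

For given efficiencies put $d_i=\alpha_i\big(V_i^{GD}(\Gamma)-V_i^{GD}(\Gamma')\big)$. By choosing the $r_i$, we can give the weighted stakes $y_i=\alpha_iS_i$ in $P\Gamma$ any values. Those in $P\Gamma'$ are then $y+d$. Primes below refer to the games built on $\Gamma'$.

If $d_j<d_l$, define
\begin{equation}\label{flip}
y_j=R+\tfrac12(d_l-d_j),\qquad y_l=R,\qquad y_i=\tfrac12R\quad(i\ne j,l).
\end{equation}
For all large $R$, both $y$ and $y+d$ are positive. The unique largest coordinate of $y$ is $j$, and that of $y+d$ is $l$.

\medskip\noindent\emph{Part (a), when the $d_i$ are not all equal.} Use \eqref{flip}, with $R$ large enough that both chain stakes are positive. Take $\ell$ large enough that \eqref{adm} and the hypothesis of Proposition~\ref{central} hold in both games, and take $h\ge g\ell/\delta$. Every member fails to have the largest weighted stake in at least one of the two games. By Proposition~\ref{dec},
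\[
\sum_i\min\{L_i^{GD}(P\Gamma),L_i^{GD}(P\Gamma')\}=o(X^2).
\]
Both centralized burdens are asymptotic to $\rho\eta X^2/(2A)$. A sufficiently small initial $X$ gives the claim.

\medskip\noindent\emph{Part (a), when all $d_i$ are equal.} Their common value is nonzero. Choose a phase $P$ that is admissible for both games and has $y_1\ne y_2$; large $y$ and then large $\ell$ suffice. Let $z,z'$ be the two trajectories. By \eqref{alg} and \eqref{ode}, the difference $\Delta=z_1-z_2$ satisfies
\[
\dot\Delta=2\Delta\Big(1-\frac1{w}\Big),\qquad w=m+k_1+k_2=1+\eta-k_1-k_2-2\sum_{i>2}k_i .
\]
The vector $z'(0)-z(0)$ is a nonzero multiple of $(1,\dots,1)$. So $\Delta(0)=\Delta'(0)\ne0$, while $w(0)\ne w'(0)$ by \eqref{mono}. Hence $\Delta(\tau)\ne\Delta'(\tau)$ for some $\tau>0$. Start the phase at $X=\ell e^{-\tau}$. The numbers
\[
\alpha_i\big(V_i^{GD}(P\Gamma)-V_i^{GD}(P\Gamma')\big)=\tfrac12\rho X^2\big(z_i'(\tau)-z_i(\tau)\big)
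\]
differ for $i=1$ and $i=2$. Now apply the previous case to $P\Gamma$ and $P\Gamma'$.

\medskip\noindent\emph{Part (b).} Choose $j$ with $V_j^{GD}(\Gamma)\ne V_j^{GD}(\Gamma')$, and any $l\ne j$. Let $\Lambda\ge1$ be a large parameter.

The first phase $P_1$ has $\alpha_j=1$ and $\alpha_i=1/\Lambda$ for $i\ne j$. As $\Lambda\to\infty$, $d$ tends to a vector $d^\infty$ whose only nonzero coordinate is $j$. Choose $y$ by \eqref{flip} for $d^\infty$, interchanging the roles of $j$ and $l$ if $d_j^\infty>0$. Fix $\ell_1$ so that the last inequality of \eqref{adm} is strict for $y$ and $y+d^\infty$. For large $\Lambda$ the phase is admissible for both games; the chain stakes are positive because they tend to infinity.

The trajectory $z$ does not depend on $\Lambda$. At each $\tau$, the trajectory $z'$ converges to the trajectory $z^\infty$ belonging to $y+d^\infty$. One of $z_l,z_l^\infty$ tends to $\eta$ and the other to $0$. Fix $\tau>0$ at which they differ, and start $P_1$ at $X=\ell_1e^{-\tau}$. Then
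\[
\frac{V^{GD}(P_1\Gamma)-V^{GD}(P_1\Gamma')}{\Lambda}\longrightarrow b,\qquad b_j=0\ne b_l .
\]
In both games, since $L^{GC}\ge0$,
\begin{equation}\label{surplus}
V^{GC}-\sum_iV_i^{GD}\le\sum_iL_i^{GD}\le\beta\Lambda,\qquad \beta:=\tfrac12\rho\eta\ell_1^2 .
\end{equation}

The second phase $P_2$ has $\alpha_i=1/\Lambda$ for all $i$. Choose a new $y$ by \eqref{flip} for $b$, with both $\sum_iy_i$ and $\sum_i(y_i+b_i)$ above $\beta+2$. Put $G=P_2P_1\Gamma$ and $G'=P_2P_1\Gamma'$. Dividing all costs by $\Lambda$ turns $P_2$ into a phase with unit efficiencies and stakes $y$ and $y+b+o(1)$. By \eqref{surplus}, its chain stakes are at least $1$ for large $\Lambda$.

Fix $\ell_2$ so that the last inequality of \eqref{adm} is strict for $y$ and $y+b$, and so that $2n\le\rho\eta\ell_2^2$. By Propositions~\ref{dec} and~\ref{central}, there is an initial $X$ at which the centralized burden for chain stake $1$ exceeds the sum of the memberwise minima of the burdens for $y$ and $y+b$. Call the excess $2\xi>0$. Neither $X$ nor $\xi$ depends on $\Lambda$. Continuous dependence of $z$ on its initial value and monotonicity of \eqref{cen} give
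\[
L^{GC}(G)-\sum_i\min\{L_i^{GD}(G),L_i^{GD}(G')\}\ge\xi\Lambda
\]
for large $\Lambda$. The left side equals $\sum_i\max\{V_i^{GD}(G),V_i^{GD}(G')\}-V^{GC}(G)$. \qed

\section*{Appendix D: Proofs of Theorem~\ref{main} and Proposition~\ref{sharp}}

\noindent\emph{Theorem~\ref{main}.} Suppose that $\sigma(\Gamma)=\sigma(\Gamma')$ but the baselines differ. The games $G,G'$ of Proposition~\ref{sep} then satisfy $V(G)=V(G')$. They begin with the same phase, so they also have the same burdens $L_i$.

Under hypothesis (a), use part (a) of that proposition. For each member apply \eqref{approx} in the game where its decentralized burden is smaller. Together with \eqref{mode}, this gives
\[
L^{GC}(G)\le\sum_iL_i\le\big[C\gamma+n\varepsilon(1+\gamma)\big]L^{GC}(G).
\]
Since $L^{GC}(G)>0$ and $n\varepsilon<1$, this fails for small $\gamma$.

Under hypothesis (b), let $M$ bound the losses, and use part (b) with $nM$ in place of $M$. Then
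\[
\sum_iV_i(G)\ge\sum_i\max\{V_i^{GD}(G),V_i^{GD}(G')\}-nM>V^{GC}(G),
\]
contrary to \eqref{mode}. This proves the first assertion.

If $V$ is recursive, take $\sigma=V$ and $\Gamma'=[V(\Gamma)]$. By \eqref{mode}, $\sigma(\Gamma')=\sigma(\Gamma)$. Therefore $V^{GD}(\Gamma)=V^{GD}(\Gamma')=V(\Gamma)$. Finally, $V^{GD}$ is itself safe, and it is recursive by Proposition~\ref{dec}. \qed

\medskip\noindent\emph{Proposition~\ref{sharp}.} For (a), put $V_i=V_i^{GD}+\frac1n\big(V^{GC}-\sum_jV_j^{GD}\big)$. This mode is safe and attains $V^{GC}$. It is based on $\sigma$, because $\sigma(P\Gamma)$ is determined by $P$ and $\sigma(\Gamma)$.

For (b), use the same formula on games not of the form $P\Gamma$, and put
\[
V_i(P\Gamma)=\frac{r_i}{\rho}-\frac1nL^{GC}(P\Gamma).
\]
Profits always sum to $V^{GC}$. So $V(\Gamma)$ determines $V^{GC}(\Gamma)$, and hence $V(P\Gamma)$ by \eqref{cen}. The mode is therefore recursive. It satisfies \eqref{approx} with $\varepsilon=1/n$, because $L_i=L^{GC}/n$ and $L_i^{GD}\ge0$. \qed

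\section*{Appendix E: Proofs of Theorem~\ref{term} and Corollary~\ref{cor}}

\noindent\emph{Theorem~\ref{term}.} In a term, let $t$ be the remaining time, $\nu=\rho+2\delta$, $a_i=-\partial_H^2V_i^{GD}$ and $a_C=-\partial_H^2V^{GC}$. The coefficients of $H^2$ in the HJB equations give
\[
\frac{da_i}{dt}=-\nu a_i-a_i\Big(2\sum_j\alpha_ja_j-\alpha_ia_i\Big),\qquad
\frac{da_C}{dt}=-\nu a_C-Aa_C^2 .
\]
For an admissible term the initial values are positive, so the solutions are positive and decreasing on $[0,T]$. The lower coefficients solve linear equations. Thus $P\Gamma$ is a well-defined quadratic game.

Let $W=V(\Gamma)$ consist of polynomials of degree at most two, and suppose that some gain is not constant. A nonconstant affine gain is unbounded below, which is excluded. So some gain has degree two. Choose $\bar\alpha_i>0$ such that the numbers $d_i=\bar\alpha_i\,\partial_H^2\big(V_i^{GD}(\Gamma)-W_i\big)$ are not all equal. Choose the payments so that $y_i=-\bar\alpha_i\,\partial_H^2\big(B_i+V_i^{GD}(\Gamma)\big)$ is given by \eqref{flip}. For large $R$, the $B_i$ are strictly concave and the term $P$ is admissible for both $\Gamma$ and $[W]$.

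Give $P$ the efficiencies $\alpha_i=\Lambda\bar\alpha_i$. With $z_i=\bar\alpha_ie^{\nu t}a_i$, $Z=\sum_iz_i$ and $s=\Lambda(1-e^{-\nu t})/\nu$, we obtain
\[
\frac{dz_i}{ds}=-z_i(2Z-z_i),\qquad e^{\nu t}a_C=\frac{1}{1/a_C(0)+s\sum_i\bar\alpha_i}.
\]
The initial value of $z$ is $y$ for $P\Gamma$ and $y+d$ for $P[W]$.

If $z_j(0)$ is the unique largest coordinate, then $z_j$ stays largest, because $\frac{d}{ds}\ln(z_i/z_j)=z_i-z_j$. Hence $-(2n-1)z_j^2\le dz_j/ds\le-z_j^2$, which gives $\int_0^\infty z_j\,ds=\infty$ and $z_j\le1/s$. It follows that $z_i/z_j\to0$ and $sz_i\to0$ for $i\ne j$. In contrast, $se^{\nu t}a_C\to1/\sum_i\bar\alpha_i>0$.

The largest coordinate differs between the two games. So for large $\Lambda$, at $t=T$,
\[
\sum_i\min\{a_i(P\Gamma),a_i(P[W])\}<a_C(P\Gamma).
\]
Consequently, as $|H|\to\infty$,
\[
\sum_i\max\{V_i^{GD}(P\Gamma),V_i^{GD}(P[W])\}-V^{GC}(P\Gamma)\to\infty .
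\]
Recursivity gives $V(P\Gamma)=V(P[W])$. With \eqref{mode} and losses at most $M$, the last expression is at most $nM$, a contradiction. \qed

\medskip\noindent\emph{Corollary~\ref{cor}.} Put $\kappa=p_c\omega\bar Q/\mu_1$, $v=\partial_H^2V_1^{GD}$ and $v_C=\partial_H^2V^{GC}$. Since the retailer's baseline is affine, the HJB equations give
\[
\nu v=\alpha_1(\kappa+v)^2,\qquad \nu v_C=\alpha_1(\kappa+v_C)^2+\alpha_2v_C^2 .
\]
If the required mode exists, then $V^{GC}-V_1^{GD}-V_2^{GD}$ is constant by Theorem~\ref{term}, so $v=v_C$. Subtracting the equations gives $v_C=0$. The first equation then gives $\kappa=0$, that is, $p_c=0$.

Conversely, let $p_c=0$. The baselines are affine, with slopes $p_f\bar Q/(\rho+\delta)$ and $p_r\bar D/(\rho+\delta)$. The centralized profit is affine and its slope is their sum, so the surplus is a nonnegative constant. Divide it equally. Put $V([W])=W$, and define $V(P\Gamma)=V^{GD}(P[V(\Gamma)])$ inductively. Adding constants to terminal profits changes neither admissibility nor equilibrium efforts. By induction all gains are nonnegative constants, so the mode is safe. It is recursive by construction. It satisfies \eqref{mode} because its profits come from feasible efforts in the term followed by a self-financing continuation. \qed

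\end{document}
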